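\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newcommand{\Price}{\operatorname{Price}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Overlap and the Price of Strategyproofness\\ in Attribute Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In attribute approval voting, each candidate has $d$ attributes and voters approve attribute values. The model was proposed with the expectation that overlap among candidates would curb manipulation. We prove a quantitative form of this expectation, together with a converse. The \emph{price} of a candidate pool is the best ratio within which a randomized rule, strategyproof in expectation and allowed to leave seats vacant, can approximate the maximum approval score. The \emph{spread} $\rho$ of the pool is the largest $r$ such that some $2^r$ candidates are pairwise at least $r$ steps apart, where a step joins two candidates with a common value. For every pool with two attributes and $N$ values, we show that the single-seat price lies between $2^{\rho/42}/7$ and $(\log N)^{O(\rho)}$. For any fixed $d\ge2$, the same holds with high probability for uniformly random pools with at least as many candidates as values per attribute. The bounds carry over to $k$ seats if each attribute vector is held by at least $k$ candidates, and up to a factor of $k$ otherwise. In particular, two attributes can already force a polynomial price, whereas $q^{1+\varepsilon}$ random candidates over domains of size $q$ have polylogarithmic price.
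\end{abstract}

\noindent\textbf{Keywords:} attribute approvals, committee selection, mechanism design without money

\section{Introduction}

Kagita, Pujari, Padmanabhan and Kumar~\cite{KPPK} proposed electing committees from ballots that approve attribute values, such as a region or a specialty. One of their main reasons was strategic. They argued that, because several candidates share each value, such elections should be less exposed to manipulation. Their theorems concern unanimity, justified representation and computational complexity, and the strategic claim was left unproved.

With a single attribute, Approval Voting maximizes the approval score and is strategyproof. A second attribute creates a difficulty. A value can only be elected together with the other values of some candidate, which we call its \emph{by-products}. A voter who approves two values may then conceal one of them because she prefers the by-products of the other. If every combination of values is available, the attributes can be decided separately and the difficulty disappears. Real pools contain few of the combinations. We therefore ask how much approval score must be given up, on a \emph{given} pool, to remove all incentives to lie.

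Strategyproof voting over sets of objects goes back to Barber\`a, Sonnenschein and Zhou~\cite{BSZ}, and feasibility constraints were added by Barber\`a, Mass\'o and Neme~\cite{BMN}. These works characterize deterministic rules on rich domains of separable preferences. For approval committees, Peters~\cite{Peters} and Delemazure et al.~\cite{DDEIL} proved incompatibilities between strategyproofness and representation.

The closest work concerns approximation without money~\cite{PT} in cardinal voting with $m$ candidates. For utilities normalized to the range $[0,1]$, Filos-Ratsikas and Miltersen~\cite{FM} gave a truthful rule with ratio $O(m^{3/4})$, and Lee~\cite{Lee} improved this to $O(m^{2/3})$. The matching lower bound of~\cite{FM} covers ordinal rules, through Gibbard's theorem~\cite{Gibbard}, and mixtures of rules that consult one voter. For arbitrary truthful rules their lower bound is a constant. Bhaskar and Ghosh~\cite{BG} proved a bound of $\Omega(\sqrt m)$ for truthful rules on real-valued utilities that sum to one. All of these results treat candidates as unrelated. Their guarantees are polynomial in $m$ whatever the pool, and their lower bounds do not cover arbitrary rules on the three utility levels that two attributes produce.

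\paragraph{Contributions}
We show that the answer depends on distances in the graph of overlapping candidates. The statements below concern one seat and rules that are strategyproof in expectation and may leave the seat vacant. Theorem~\ref{thm:main} gives the precise form, and Lemma~\ref{lem:seats} transfers it to committees.

First, for every pool with $d\ge2$, every such rule loses a factor exponential in the spread $\rho$. Second, we give a rule, \emph{Compensated Approval Voting}, that loses only $(\log N)^{O(\rho)}$ on every two-attribute pool. Thus $\rho$ determines the logarithm of the price up to a factor of $O(\log\log N)$ and an additive constant. Third, for any fixed $d\ge 2$, the rule has the same guarantee on almost all pools with $m\ge q$ candidates over domains of size $q$. Vacancies can be avoided when some fixed lottery gives every admissible ballot expected utility at most $1/2$.

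The rule gives the approvers of a by-product at least as much of it as they could obtain by manipulating. This compensation has by-products of its own, which are compensated in turn, and short chains of overlaps make the process end quickly. Several ingredients are borrowed. Exponential weights come from McSherry and Talwar~\cite{MT}. Covering small gains from lying by a component that penalizes lies follows Nissim, Smorodinsky and Tennenholtz~\cite{NST}. Withholding part of an allocation in place of payments appears in~\cite{CGG,FTZ}.

Section~2 sets up the model and states the theorem, and Section~3 records basic properties. Section~4 proves the lower bound. Section~5 extracts from a pool the structure needed by the rule of Section~6. Section~7 lists open questions.

\section{Attribute Approval Voting}

There are $d\ge2$ disjoint domains $D^1,\dots,D^d$. A candidate $c$ has one value $c[j]\in D^j$ for each $j$, and we also treat $c$ as the set of its $d$ values. The \emph{pool} $C$ is a finite multiset of candidates containing at least two distinct vectors. Let $E$ be the set of values that occur in $C$. A ballot is a set $A\subseteq E$. As in the Approval Voting score of~\cite{KPPK}, but without the factor $1/d$, its utility for a committee $W$ is
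\[
u_A(W)=\sum_{c\in W}|A\cap c|.
\]
The \emph{score} of $W$ is the sum of the voters' utilities, and $\OPT_k$ is the highest score of a committee of size $k$. Table~\ref{tab} collects the notation.

\begin{table}[h]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{|l|l|}\hline
$d$, $k$ & number of attributes, number of seats\\\hline
$N$, $L$ & $N=|E|$ and $L=\ln(N+3)$\\\hline
$\rho$, $\rho^*$ & spread of the overlap graph, spread of the swap graph\\\hline
$\one_S$, $x(S)$ & indicator vector of $S\subseteq E$, and $\sum_{a\in S}x_a$\\\hline
$\cone(C)$ & nonnegative combinations of the vectors $\one_c$, $c\in C$\\\hline
\end{tabular}
\end{table}

A \emph{rule} maps each profile, with any number of voters, to a lottery over committees of size at most $k$. It is \emph{strategyproof} if no voter can raise her expected utility by changing her ballot. It has \emph{ratio} $\alpha$ if its expected score is at least $\OPT_k/\alpha$ on every profile. We write $\Price_k(C)$ for the infimum of the ratios of strategyproof rules on $C$.

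\begin{Definition}
Two graphs are defined on the distinct vectors of $C$. The \emph{overlap graph} joins vectors that agree on at least one attribute. The \emph{swap graph} joins vectors that differ on exactly one attribute. The \emph{spread} of a graph is the largest integer $r$ for which some $2^r$ vertices are pairwise at distance at least $r$ (possibly infinite). The two spreads are denoted by $\rho$ and $\rho^*$, respectively.
\end{Definition}

Always $1\le\rho\le\rho^*$. For $d=2$ the two graphs coincide, so $\rho=\rho^*$.

\begin{Theorem}\label{thm:main}
Consider rules that are strategyproof in expectation and may leave the seat vacant.
\begin{enumerate}
\item[(a)] For every pool with $d\ge2$,
\[
\tfrac17\,2^{\rho/42}\ \le\ \Price_1(C)\ \le\ d^2\,(2^{16}dL)^{\rho^*+1}.
\]
\item[(b)] Fix $d\ge2$, and draw $m\ge q$ candidates independently and uniformly from the product of $d$ domains of size $q$. With probability tending to $1$ as $q\to\infty$,
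\[
\Price_1(C)\le(\log q)^{O(\rho)}.
\]
If $m\ge q^{1+\varepsilon}$ for a fixed $\varepsilon\in(0,1]$, then with probability tending to $1$ also $\Price_1(C)\le(\log q)^{O(1/\varepsilon)}$.
\end{enumerate}
\end{Theorem}

For example, $q$ disjoint candidates $(a_i,b_i)$ have $\rho=\lfloor\log_2q\rfloor$, so their price is at least $q^{1/42}/8$. Adding the candidates $(a_1,b_i)$ brings the diameter down to $3$ and the price down to $O(\log^4q)$. The incident point--line pairs of a projective plane also have diameter $3$, and hence price $O(\log^4N)$, although this pool contains no $2\times2$ product.

\section{Properties}

The first lemma is standard; see the proof of Lemma~2 in~\cite{FM}.

\begin{Lemma}\label{lem:clone}
Under a strategyproof rule, voters who all have the same ballot $A$ cannot raise their expected utility by jointly changing their ballots.
\end{Lemma}
\begin{proof}
Change the ballots one at a time. Each step is a deviation by a voter whose ballot is $A$, so it does not raise the expectation of $u_A$.
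\end{proof}

\begin{Lemma}\label{lem:seats}
For $k\le|C|$ we have $\Price_1(C)/k\le\Price_k(C)\le k\Price_1(C)$. If each vector of $C$ is held by at least $k$ candidates, then $\Price_k(C)=\Price_1(C)$.
\end{Lemma}
\begin{proof}
We have $\OPT_1\le\OPT_k\le k\OPT_1$. Returning the occupant, if any, of a uniformly random seat turns a $k$-seat rule into a one-seat rule and divides all expected utilities by $k$. A one-seat rule is also a $k$-seat rule. This gives both inequalities. With $k$ copies of each vector, $\OPT_k=k\OPT_1$, and we may also elect $k$ copies of the single winner. This gives equality.
\end{proof}

The assumption of $k$ copies is the one made in party-approval elections~\cite{BGPSW}. From now on, $k=1$.

\begin{Lemma}\label{lem:degree}
A graph with $m'$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$, has spread at least $\lfloor\log m'/\log(2\Delta)\rfloor$.
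\end{Lemma}
\begin{proof}
A ball of radius $r-1$ has at most $\Delta^r$ vertices. A greedy choice therefore yields at least $m'/\Delta^r$ vertices at pairwise distance at least $r$. This is at least $2^r$ when $(2\Delta)^r\le m'$.
\end{proof}

\section{Pools of Large Spread}

Suppose that a group can secure either of two distant sets of values, and that its two halves disagree about the by-products. We show that one half must then have considerable power on its own, or else the whole group can secure more probability for the next layer of values. Iterating this alternative bounds the power of the group.

\begin{Proposition}\label{prop:lower}
$\Price_1(C)\ge2^{\rho/42}/7$.
\end{Proposition}
\begin{proof}
The bound is trivial for $\rho\le44$. Otherwise put $h=\lfloor(\rho-3)/42\rfloor\ge1$, $J=20h$ and $T=21h$. Fix a strategyproof rule. We show that its ratio is at least $2^h/3$, which suffices.

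\emph{Layers.} Take candidates $c_i$, $1\le i\le2^\rho$, at pairwise overlap distance at least $\rho$. Let $\Gamma_0(i)=\{c_i[1]\}$. Let $\Gamma_{t+1}(i)$ be the set of all $b$ such that $\{a,b\}=\{c[1],c[2]\}$ for some $a\in\Gamma_t(i)$ and $c\in C$. These layers lie alternately in $D^1$ and $D^2$. A candidate that meets $\Gamma_t(i)$ also meets $\Gamma_{t+1}(i)$, and it is within distance $t+1$ of $c_i$. Since $2T+2<\rho$, layers of depth at most $T$ with different indices $i$ are disjoint.

\emph{Symmetrization.} A \emph{pattern} is a set of pairs $(t,i)$ with $0\le t\le T$ in which, for each $i$, any two depths that occur differ by one. For a set $I$ of indices, write $[t,I]=\{t\}\times I$. Given a profile $Q$ of patterns, draw a uniformly random permutation $\pi$ of the indices. Replace each pattern $\beta$ by the ballot $\bigcup_{(t,i)\in\beta}\Gamma_t(\pi(i))$, which is a disjoint union. Reorder the voters uniformly at random and apply the rule.

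Let $z_Q(t,i)$ be the probability that a candidate meeting $\Gamma_t(\pi(i))$ is elected, and put $z_Q[t,I]=\sum_{i\in I}z_Q(t,i)$. The expected utility of a voter with pattern $\beta$ is $\sum_{(t,i)\in\beta}z_Q(t,i)$, and Lemma~\ref{lem:clone} holds for patterns by averaging. The map $z$ ignores the order of the voters and commutes with renaming the indices. Moreover,
\begin{equation}\label{eq:z}
z_Q(t,i)\le z_Q(t+1,i)\quad(t<T),\qquad\qquad\sum_iz_Q(t,i)\le1 .
\end{equation}

\emph{The electorate.} For each $j=0,\dots,J-1$ there are $2^J$ \emph{outsiders}. Each of them submits $[h+j,I]$ for a set $I$ of $2^j$ indices of her own. Together the outsiders use fewer than $2^{2J}$ indices. The other indices are called \emph{free}, and there are more than $h2^J$ of them. There are also $2^h$ \emph{insiders}, who use only free indices.

For $0\le p\le h$ and $0\le j\le J$, put $t=h-p+j$. Define $F(p,j)$ as the maximum of $z_Q[t,I]$ over all sets $I$ of $2^j$ free indices and all profiles $Q$ of the following form:
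\begin{itemize}
\item the outsiders vote as above;
\item some $2^p$ insiders submit $[t,I]$;
\item the remaining insiders together use at most $(h-p)2^J$ indices, none of them in $I$.
\end{itemize}
By~\eqref{eq:z}, $F(p,J)\le1$. For $p=0$ and $j<J$, the insider who submits $[h+j,I]$ is symmetric to each of $2^J$ outsiders. Hence $F(0,j)\le2^{-J}$.

\emph{The recurrence.} We claim that, for $p\ge1$ and $j<J$,
\begin{equation}\label{eq:rec}
F(p,j)\le\tfrac34F(p,j+1)+\tfrac32F(p-1,j).
\end{equation}
Write $f=F(p,j)$ and $g=F(p-1,j)$. Take $I$ and a profile that attain $f$, and split the $2^p$ insiders into equal halves $S_1$ and $S_2$. All other voters stay fixed. Choose a set $I'$ of $2^j$ unused free indices, and put
\[
\beta_1=[t,I\cup I']\cup[t+1,I],\qquad\beta_2=[t,I\cup I']\cup[t+1,I'].
\]
Let $Q$ be the profile in which $S_1$ submits $[t,I]$ and $S_2$ submits $\beta_2$. As $S_2$ could switch to $[t,I]$, Lemma~\ref{lem:clone} gives
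\[
z_Q[t,I]+z_Q[t,I']+z_Q[t+1,I']\ge f .
\]
If $S_2$ submitted $[t+1,I']$ instead, the profile would be of the form that defines $F(p-1,j)$. Lemma~\ref{lem:clone} and~\eqref{eq:z} therefore give $z_Q[t,I']\le z_Q[t+1,I']\le g$. So the utility of $\beta_1$ at $Q$ is at least
\[
2z_Q[t,I]+z_Q[t,I']\ \ge\ 2f-z_Q[t,I']-2z_Q[t+1,I']\ \ge\ 2f-3g .
\]
Let $Q'$ be the profile in which $S_1$ submits $\beta_1$ and $S_2$ submits $\beta_2$. By Lemma~\ref{lem:clone}, the utility of $\beta_1$ at $Q'$ is at least $2f-3g$. By symmetry the same holds for $\beta_2$. Adding the two utilities,
\[
4f-6g\le2z_{Q'}[t,I\cup I']+z_{Q'}[t+1,I\cup I']\le3z_{Q'}[t+1,I\cup I']\le3F(p,j+1).
\]
The last step applies Lemma~\ref{lem:clone} to the profile in which all of $S_1\cup S_2$ submit $[t+1,I\cup I']$. This proves~\eqref{eq:rec}.

\emph{Conclusion.} Since $\frac34\cdot\frac65+\frac32\cdot\frac1{16}<1$, induction on $p+(J-j)$ gives $F(p,j)\le16^p(5/6)^{J-j}$. As $(6/5)^{20}>32$, we obtain $F(h,0)\le2^{-h}$.

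Now let all insiders submit $[0,\{i\}]$ for one free index $i$. Every resulting profile of ballots has $\OPT_1\ge2^h$. Averaged over these profiles, the insiders receive total utility at most $1$. The outsiders have pairwise disjoint ballots inside $D^1\cup D^2$, so they receive at most $2$. On one of the profiles the expected score is therefore at most $3$.
\end{proof}

\section{Ladders}

If $x+v\in\cone(C)$ with $x,v\ge0$, then the amounts $x$ can be supplied with by-products $v$. A ladder specifies how by-products are passed down from one level to the next.

\begin{Definition}
A \emph{ladder} of depth $R\ge1$ consists of sets $E_0,\dots,E_R\subseteq E$, integers $\omega_l$ with $1\le\omega_l\le|E_l|$, and a nonnegative $E\times E$ matrix $\Lambda$ with column sums at most $2d$. We require $E_R=E$, $\omega_R=1$, and the following.
\begin{enumerate}
\item[(L1)] For $1\le l\le R$ and $S\subseteq E_l$ with $|S|\le\omega_l$, there is $v\ge0$ with
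\[
\one_S+v\in\cone(C),\qquad v\le\Lambda\one_S,\qquad v\le(\omega_l/\omega_{l-1})\one_{E_{l-1}}.
\]
\item[(L2)] For $S\subseteq E_0$ with $|S|<\omega_0$, there is $v$ with $0\le v\le\frac12\one_{E_0}$ and $\one_S+v\in\cone(C)$.
\end{enumerate}
The \emph{breadth} of the ladder is $K=|E_0|/\omega_0$.
\end{Definition}

\begin{Lemma}\label{lem:swap}
Every pool has a ladder of depth $\rho^*$ and breadth at most $d\,2^{\rho^*+1}$.
\end{Lemma}
\begin{proof}
Take a maximal set $C_0$ of candidates at pairwise swap distance at least $\rho^*+1$. Then $|C_0|<2^{\rho^*+1}$, and every candidate is within distance $\rho^*$ of $C_0$. Let $E_l$ be the set of values of the candidates within distance $l$ of $C_0$, and let all $\omega_l=1$. Condition (L2) then concerns only $S=\emptyset$.

For a value $a$, choose a candidate $c_a\ni a$ nearest to $C_0$, and let column $a$ of $\Lambda$ be $\one_{c_a\setminus\{a\}}$. Let $a\in E_l$ with $l\ge1$. If $c_a\notin C_0$, the next candidate on a shortest path to $C_0$ does not contain $a$, so it contains all of $c_a\setminus\{a\}$. Thus $c_a\setminus\{a\}\subseteq E_{l-1}$, and this also holds if $c_a\in C_0$. So $v=\one_{c_a\setminus\{a\}}$ satisfies (L1) for $S=\{a\}$.
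\end{proof}

When $d\ge3$, the swap graph of a sparse random pool has few edges. Such a pool still has a short ladder, because by-products can be spread thinly over many values.

\begin{Lemma}\label{lem:random}
In the setting of Theorem~\ref{thm:main}(b), suppose that $\Delta=m/q\ge\ln^7q$. With probability tending to $1$, the pool has a ladder of depth $O(1+\log q/\log\Delta)$ and breadth $O(\log^2q)$.
\end{Lemma}
\begin{proof}
Candidates are counted with multiplicity, and $q$ is large. By Chernoff's bound, with probability tending to $1$ each of the $dq$ values lies in between $\Delta/2$ and $2\Delta$ candidates. We also need the following property.
\begin{itemize}
\item[($*$)] Let $S\ne\emptyset$ and $S'$ be sets of values with $|S'|\le q/(100d)$ and $|S'|\le|S|\Delta/\ln^2q$. Then fewer than $|S|\Delta/(8d)$ candidates contain a value of $S$ and a different value of $S'$.
\end{itemize}
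For fixed $S$ and $S'$ the count is binomial, with mean at most $m|S||S'|/q^2\le|S|\Delta/(100d)$. So it reaches $|S|\Delta/(8d)$ with probability at most $2^{-|S|\Delta/(8d)}$. There are at most $(dq+1)^{s(1+\Delta/\ln^2q)}=2^{o(s\Delta)}$ pairs with $|S|=s$. A union bound shows that ($*$) holds with probability tending to $1$.

Let $\lambda_a$ be the uniform lottery on the candidates that contain $a$. Put $\Lambda_{aa}=0$ and $\Lambda_{ba}=2\Pr_{c\sim\lambda_a}[b\in c]$ for $b\ne a$. The column sums are $2(d-1)$.

\emph{Claim.} If $1\le\gamma\le\sqrt\Delta$ and $\gamma|S|\le q/\ln^2q$, then there is $v\ge0$ with $\one_S+v\in\cone(C)$, $v\le\Lambda\one_S$ and $v\le\one_E/\gamma$.

To prove this, let $\kappa=1+\log_2N$ and $S'=\{b:(\Lambda\one_S)_b>1/(\kappa\gamma)\}$. Then $|S'|\le2d\kappa\gamma|S|$, so ($*$) applies. Call $a\in S$ \emph{bad} if more than half of its candidates meet $S'\setminus\{a\}$. A bad value accounts for at least $\Delta/4$ of the candidates counted in ($*$), and each candidate has only $d$ values. Hence at most half of $S$ is bad.

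Supply each other $a\in S$ by $\lambda_a$ conditioned on avoiding $S'\setminus\{a\}$. Its by-products are bounded by column $a$ of $\Lambda$. The by-products of all these values add up to zero on $S'$ and to at most $1/(\kappa\gamma)$ on every other value. Repeat with the set of bad values in place of $S$. This ends within $\kappa$ rounds and proves the claim.

Now let every $E_l=E$. Let $\omega_0$ and $\gamma_0$ be the largest powers of two not exceeding $q/(2\ln^2q)$ and $\sqrt\Delta$, respectively. Put $\omega_l=\max\{1,\omega_{l-1}/\gamma_0\}$, and stop when $\omega_R=1$. The claim gives (L1) with $\gamma=\omega_{l-1}/\omega_l$, and (L2) with $\gamma=2$.
\end{proof}

\section{Compensated Approval Voting}

Fix a ladder of depth $R$ and breadth $K$, and put $B=64L$. This section proves the following bound.

\begin{Proposition}\label{prop:upper}
There is a strategyproof rule, which may leave the seat vacant, with ratio at most $K^2(2^{14}dL)^{R+1}$.
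\end{Proposition}

We first work with a \emph{panel} $P$, which is a list of ballots of a fixed length. Let $s_b(P)$ be the number of its ballots that contain $b$. The distance between two panels is the number of positions in which they differ. For a map $X$ from panels to $\mathbb R^E_{\ge0}$, define
\[
\|X\|_{P,r}=\sum_{a\in E}\ \max\{X_a(P'):P'\text{ is within distance }r\text{ of }P\}.
\]
We call $X$ \emph{truthful} if a panelist with ballot $A$ can never raise $X(P)(A)$ by changing her ballot.

\subsection{Compensating by-products}

In the next lemma, $X^l$ is what the levels above $l$ supply, and $Y^l$ bounds the by-products that they leave to level $l$.

\begin{Lemma}\label{lem:inner}
For $l=R,\dots,0$ there are maps $X^l,Y^l$ from panels to $\mathbb R^E_{\ge0}$ such that, for every $P$:
\begin{enumerate}
\item[(i)] $Y^l(P)\le\one_{E_l}/\omega_l$, and $X^l(P)+v\in\cone(C)$ for some $v$ with $0\le v\le Y^l(P)$;
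\item[(ii)] $\|X^l\|_{P,B^l}+\|Y^l\|_{P,B^l}\le1$;
\item[(iii)] $X^l$ is truthful.
\end{enumerate}
Moreover, if some value $a$ has $s_a(P)\ge B^R/4$, then
\begin{equation}\label{eq:mass}
X^0(P)\big(\{b:s_b(P)\ge2L\}\big)\ \ge\ \tfrac12(160d)^{-R}.
\end{equation}
\end{Lemma}
\begin{proof}
Start with $X^R=Y^R=0$. Given $X^l$ and $Y^l$ with $l\ge1$, we define the next pair. The argument $P$ is omitted when it is clear.

Let $\hat Y_b(P)$ be the maximum of $Y^l_b(P')$ over all $P'$ that differ from $P$ only in positions whose ballot in $P$ contains $b$. This is the compensation owed to the approvers of $b$. Note that $Y^l\le\hat Y\le\one_{E_l}/\omega_l$.

Let $U$ be a random subset of $E_l$ that contains each value independently with probability $1/\omega_l$. Put
\[
w_b=\exp\Big(\frac{s_b}{B^{l-1}}\Big),\quad
Z_U=3+\sum_{b\in U}w_b,\quad
\theta_U=\min\Big\{1,\frac{\ln Z_U}{32L}\Big\},\quad
\bar\theta=\Ex\,\theta_U,\quad
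\chi=\max\{0,1-2\bar\theta\}.
\]
The factor $\chi$ switches off the higher levels when compensation would become too costly. The voters who cause this receive the second term of
\[
H_b=\frac1{80d}\left(\chi\hat Y_b+4\,\Ex\Big[\one_{\{b\in U\}}\frac{\theta_Uw_b}{Z_U}\Big]\right).
\]
Finally, with a coordinatewise minimum, let
\[
X^{l-1}=\frac{\chi}{80d}X^l+H,\qquad
Y^{l-1}=\min\{\Lambda H,\ \one_{E_{l-1}}/\omega_{l-1}\}.
\]

\emph{Property (ii).} Write $r=B^{l-1}$. We first show:
\begin{equation}\label{eq:two}
\text{if }\chi(P')>0\text{ for some }P'\text{ within distance }r\text{ of }P,\text{ then }\|X^l\|_{P,r}+\|\hat Y\|_{P,r}\le2 .
\end{equation}
Call $b\in E_l$ \emph{heavy} if $s_b(P)\ge\frac34B^l$. A heavy value has $s_b(P')\ge B^l/2$, so $\theta_U(P')=1$ whenever $U$ contains it. With $\omega_l$ or more heavy values we would have $\bar\theta(P')\ge1-1/e$ and $\chi(P')=0$. So there are fewer than $\omega_l$, and they contribute at most $1$ to $\|\hat Y\|_{P,r}$. For any other $b\in E_l$, all panels that enter its term are within distance $\frac34B^l+2r\le B^l$ of $P$. Property (ii) for $l$ now gives~\eqref{eq:two}.

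Within distance $r$, each ratio $w_b/Z_U$ changes by a factor of at most $e^2$. Hence both $\|X^{l-1}\|_{P,r}$ and $\|H\|_{P,r}$ are at most $(2+4e^2)/(80d)\le2/(5d)$. Also $\|Y^{l-1}\|_{P,r}\le2d\|H\|_{P,r}$. The sum in (ii) is thus at most $2(1+2d)/(5d)\le1$.

\emph{Property (i).} Let $v$ be given by (i) for $l$, and put $x=H-\chi v/(80d)$. Then $0\le x\le H\le\one_{E_l}/\omega_l$ and $x(E)\le1$. So $x$ is a convex combination of vectors $\one_S/\omega_l$ with $S\subseteq E_l$ and $|S|\le\omega_l$. Taking the same combination in (L1) yields $v'$ with $0\le v'\le Y^{l-1}$ and $x+v'\in\cone(C)$. Then
\[
X^{l-1}+v'=\frac{\chi}{80d}(X^l+v)+(x+v')\in\cone(C).
\]

\emph{Property (iii).} Fix a panelist with ballot $A$, and fix the other ballots. Let $g=X^l(A)+\hat Y(A)$, viewed as a function of her report. The truthful report maximizes $X^l(A)$ by induction. It also maximizes $\hat Y_b$ for each $b\in A$, because her position is then free in the maximum that defines $\hat Y_b$. Let $g^*$ be the smaller of $2$ and the truthful value of $g$. By~\eqref{eq:two}, $g\le2$ whenever $\chi>0$. Hence $\chi g\le\chi g^*$ for every report, with equality for the truthful one.

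Write $Z_U=Z_U^++Z_U^-$, where $Z_U^+=\sum_{b\in U\cap A}w_b$. Then $80d\,X^{l-1}(A)$ is at most
\[
\chi g^*+4\,\Ex\Big[Z_U^+\frac{\theta_U}{Z_U}\Big]
\;=\;\big(\chi g^*+4\bar\theta\big)-4\,\Ex\Big[Z_U^-\frac{\theta_U}{Z_U}\Big],
\]
again with equality for the truthful report. On the range $Z_U\ge3$, the function $\theta_U$ is nondecreasing and $\theta_U/Z_U$ is nonincreasing. The left side is therefore nonincreasing in each $Z_U^-$. As $g^*\le2$, the term $\chi g^*+4\bar\theta$ is nondecreasing in $\bar\theta$, so the right side is nondecreasing in each $Z_U^+$. The truthful report maximizes every $Z_U^+$ and minimizes every $Z_U^-$. This proves (iii).

\emph{Inequality~\eqref{eq:mass}.} Call level $l\ge1$ \emph{busy} if its $\bar\theta$ exceeds $1/4$. At level $R$ we have $U=E$, so $s_a\ge B^R/4$ gives $\ln Z_U\ge16L$, and this level is busy. Let $l$ be the lowest busy level. There, the sets $U$ with $\theta_U\ge1/8$ contribute at least $1/8$ to $\bar\theta$. For such a set, $Z_U\ge e^{4L}$, while the constant $3$ and the values with $s_b<2L$ contribute at most $(N+3)e^{2L}=e^{3L}\le Z_U/2$. So $H$ puts at least $\frac1{80d}\cdot4\cdot\frac18\cdot\frac12=\frac12(160d)^{-1}$ on the values with $s_b\ge2L$. Each of the levels $l-1,\dots,1$ has $\chi\ge1/2$, and so retains at least a fraction $1/(160d)$ of this amount.
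\end{proof}

\subsection{The panel rule}

It remains to deal with the by-products on $E_0$. Fix a candidate $c_b\ni b$ for each $b\in E_0$. Call $b$ \emph{marked} if some ballot of the panel meets $c_b$. Let $M\subseteq E_0$ be the set of marked values, and put $\mu=|M|/\omega_0$.

\begin{Lemma}\label{lem:base}
If $\mu<1$, there is a vector $y$ with $0\le y\le2\cdot\one_{E_0}/\omega_0$, with $y_b=2/\omega_0$ for all $b\in M$, and with $X^0(P)+y\in\cone(C)$.
\end{Lemma}
\begin{proof}
Let $v$ be given by Lemma~\ref{lem:inner}(i) for $l=0$. For $S\subseteq M$, let $v^S$ be given by (L2). For $f\in[0,2]^M$, extended by zero to $E$, put $\phi(f)=\int_0^2v^{\{b\,:\,f_b>\tau\}}\,d\tau$. The map $\phi$ is continuous, $0\le\phi(f)\le\one_{E_0}$, and $f+\phi(f)\in\cone(C)$. Therefore
\[
f\mapsto\big(2-\omega_0v_b-\phi(f)_b\big)_{b\in M}
\]
maps $[0,2]^M$ to itself. By Brouwer's theorem it has a fixed point $f$. Take $y=v+(f+\phi(f))/\omega_0$.
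\end{proof}

The \emph{panel rule} assigns probability to candidates in two parts.
\begin{enumerate}
\item Each marked value $b$ adds probability $1/(2|E_0|)$ to $c_b$.
\item If $\mu<1$, write $X^0(P)+y=\sum_c\alpha_c\one_c$ with $\alpha_c\ge0$, and add probability $(1-\mu)\alpha_c/(6K^2)$ to each $c$.
\end{enumerate}
Since $\sum_c\alpha_c\le(1+2K)/d$, each part has total at most $1/2$. With the remaining probability the seat stays vacant.

\begin{Lemma}\label{lem:panel}
The panel rule is strategyproof.
\end{Lemma}
\begin{proof}
Let $P$ be a panel in which some panelist truthfully submits $A$. Suppose that she changes her ballot, so that $M$ and $\mu$ become $M'$ and $\mu'$. Put $\delta=|M\setminus M'|/\omega_0$. Her utility for $c_b$ is at least $1$ if $b\in M\setminus M'$, and it is $0$ if $b\in M'\setminus M$. So she loses at least $\delta/(2K)$ in the first part.

Let $G=X^0(P)(A)+2|A\cap E_0|/\omega_0\le3K$. Since $A\cap E_0\subseteq M$, her truthful utility from the second part is exactly $\max\{0,1-\mu\}\,G/(6K^2)$. By Lemmas~\ref{lem:inner}(iii) and~\ref{lem:base}, after the change it is at most $\max\{0,1-\mu'\}\,G/(6K^2)$. As $\mu'\ge\mu-\delta$, she gains at most $\delta/(2K)$.
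\end{proof}

\subsection{The rule and its score}

A voter is \emph{active} if her ballot is nonempty. Algorithm~\ref{alg} applies the panel rule to a sample of the active voters. If there are none, the panel consists of empty ballots.

\begin{algorithm}[h]
\caption{Compensated Approval Voting}\label{alg}
With probability $1/2$, elect $c_b$ for a uniformly random $b\in E_0$ and stop\;
Draw $j$ uniformly from $\{0,\dots,\lceil\log_2N\rceil\}$ and set $t=2^j\lceil B^R\rceil$\;
Form a panel of $t$ active voters, drawn independently and uniformly\;
Apply the panel rule\;
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{Strategyproofness.} A voter with an empty ballot has utility zero in every outcome. If an active voter reports another nonempty ballot, the ballots in her panel positions change and nothing else does. If she reports the empty ballot, the new panel can be generated by refilling her positions with random other active voters, or with empty ballots if there are none. In both cases, Lemmas~\ref{lem:clone} and~\ref{lem:panel} show that she does not gain.

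\emph{Score.} Let there be $n\ge1$ active voters. Let $p_a$ be the fraction of them who approve $a$, and let $\sigma=\max_ap_a$. Then $\sigma\ge1/N$ and $\OPT_1\le d\sigma n$. Consider the least $j$ with $2^j\ge1/\sigma$. It is drawn with probability at least $1/(3L)$, and its panel size satisfies $B^R\le t\sigma\le4B^R$. All probabilities below refer to this panel size.

Suppose that $\Ex\mu>1/8$. The probability that $b$ is marked is at most $t/n$ times the score of $c_b$. Hence the candidates $c_b$, $b\in E_0$, have average score at least $n/(8Kt)$, and the first line of the algorithm contributes at least $n/(16Kt)$.

Suppose instead that $\Ex\mu\le1/8$. We bound three bad events.
\begin{itemize}
\item By Markov's inequality, $\mu>1/2$ has probability at most $1/4$.
\item By Chebyshev's inequality, a fixed value with $p_a=\sigma$ has $s_a<B^R/4$ with probability at most $16/(9t\sigma)\le1/9$.
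\item A value with $tp_b\le1/e$ has $s_b\ge2L$ with probability at most $(tp_b)^{\lceil2L\rceil}\le e^{-2L}$. This happens for some such value with probability at most $N/(N+3)^2\le1/12$.
\end{itemize}
These bounds add up to $4/9$. If none of the events occurs, then by~\eqref{eq:mass} the panel rule has expected score at least
\[
\frac1{12K^2}\cdot\frac12(160d)^{-R}\cdot\frac n{et}.
\]
Multiplying by $\frac12\cdot\frac1{3L}\cdot\frac12$, we find that in both cases the algorithm has expected score at least $n/\big(800LK^2(160d)^Rt\big)$. Its ratio is therefore at most
\[
3200\,dLK^2(160dB)^R\le K^2(2^{14}dL)^{R+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Proposition~\ref{prop:lower}, Lemma~\ref{lem:swap} and Proposition~\ref{prop:upper}.

For (b), let $\Delta=m/q$. Every statement in this paragraph holds with probability tending to $1$. If $\Delta\ge\ln^7q$, Lemma~\ref{lem:random} and Proposition~\ref{prop:upper} give
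\[
\Price_1(C)\le(\log q)^{O(1+\log q/\log\Delta)},
\]
which covers the case $m\ge q^{1+\varepsilon}$. The overlap graph has at least $q$ vertices and degrees at most $2d\Delta$. By Lemma~\ref{lem:degree} and $\rho\ge1$, the exponent is $O(\rho)$. If $1\le\Delta<\ln^7q$, then no value lies in more than $2\ln^7q$ candidates. So there are at least $q/(2\ln^7q)$ distinct vectors, and Lemma~\ref{lem:degree} gives $\rho=\Omega(\log q/\log\log q)$. In this case we draw a value uniformly and elect a fixed candidate that contains it. This rule ignores the ballots and has ratio at most $N\le dq=(\log q)^{O(\rho)}$.
\end{proof}

\subsection{Filling the seat}

The lower bound applies in particular to rules that never leave a vacancy. The upper bound extends to such rules if ballots are not too long.

\begin{Proposition}
Let $\nu$ be a lottery over $C$. Suppose that all true and reported ballots are restricted to have expected utility at most $1/2$ under $\nu$. Then some strategyproof rule that always fills the seat has ratio at most $4d\,K^2(2^{14}dL)^{R+1}$.
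\end{Proposition}
\begin{proof}
Modify the panel rule as follows. Draw $c_0\sim\nu$. If some ballot of the panel meets $c_0$, elect $c_0$. Otherwise, with probability $1/(2d)$ apply the panel rule, electing $c_0$ in place of a vacancy, and with the remaining probability elect a fresh draw from $\nu$.

Fix $c_0$. A panelist whose ballot meets $c_0$ receives at least $1$ by telling the truth. A lie either has no effect or gives her at most $\frac12+\frac d{2d}=1$. Any other panelist values $c_0$ like a vacancy. She receives $0$ from a report that meets $c_0$, and by Lemma~\ref{lem:panel} she gains nothing from other reports. So the modified panel rule is strategyproof.

Use Algorithm~\ref{alg} with this modification with probability $1/2$, and draw from $\nu$ otherwise. Let $n$ and $t$ be as in the proof of Proposition~\ref{prop:upper}. If $\nu$ has expected score at least $n/(100t)$, the claimed ratio follows directly. Otherwise the panel meets $c_0$ with probability at most $1/100$. Since $4/9+1/100<1/2$, that proof goes through with the loss of a factor $4d$.
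\end{proof}

\section{Conclusions and Discussion}

Overlap among candidates does lower the cost of preventing manipulation, as Kagita et al.\ expected, provided that the rule is designed to use it. For all two-attribute pools, and for random pools with a fixed number of attributes, what matters is whether the pool contains many candidates separated by long chains of overlaps.

Several questions remain open. We do not know whether the base $\log N$ in the upper bound can be replaced by a constant, or whether vacancies can be avoided for unrestricted ballots. For arbitrary pools with $d\ge3$, neither spread determines the price. Adding a constant attribute gives $\rho=1$ without lowering the price, while the sparse random pools of Theorem~\ref{thm:main}(b) have low price and few swaps. For committees of distinct vectors, the factor $k$ in Lemma~\ref{lem:seats} leaves a gap. Finally, our rule maximizes over many panels, and we make no claim about its running time or about justified representation.

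\begin{thebibliography}{99}
\bibitem{BMN} S.~Barber\`a, J.~Mass\'o and A.~Neme. Voting by committees under constraints. \emph{Journal of Economic Theory} 122, 2005.
\bibitem{BSZ} S.~Barber\`a, H.~Sonnenschein and L.~Zhou. Voting by committees. \emph{Econometrica} 59, 1991.
\bibitem{BG} U.~Bhaskar and A.~Ghosh. On the welfare of cardinal voting mechanisms. \emph{FSTTCS}, 2018.
\bibitem{BGPSW} M.~Brill, P.~G\"olz, D.~Peters, U.~Schmidt-Kraepelin and K.~Wilker. Approval-based apportionment. \emph{AAAI}, 2020. arXiv:1911.08365.
\bibitem{CGG} R.~Cole, V.~Gkatzelis and G.~Goel. Mechanism design for fair division: allocating divisible items without payments. \emph{EC}, 2013.
\bibitem{DDEIL} T.~Delemazure, T.~Demeulemeester, M.~Eberl, J.~Israel and P.~Lederer. Strategyproofness and proportionality in party-approval multiwinner elections. \emph{AAAI}, 2023. arXiv:2211.13567.
\bibitem{FM} A.~Filos-Ratsikas and P.~B.~Miltersen. Truthful approximations to range voting. \emph{WINE}, 2014. arXiv:1307.1766.
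\bibitem{FTZ} D.~Fotakis, C.~Tzamos and E.~Zampetakis. Who to trust for truthfully maximizing welfare? arXiv:1507.02301, 2015.
\bibitem{Gibbard} A.~Gibbard. Manipulation of schemes that mix voting with chance. \emph{Econometrica} 45, 1977.
\bibitem{KPPK} V.~R.~Kagita, A.~K.~Pujari, V.~Padmanabhan and V.~Kumar. Committee selection using attribute approvals. arXiv preprint, 2019.
\bibitem{Lee} S.~Lee. Maximization of relative social welfare on truthful cardinal voting schemes. arXiv:1904.00538, 2019.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{NST} K.~Nissim, R.~Smorodinsky and M.~Tennenholtz. Approximately optimal mechanism design via differential privacy. \emph{ITCS}, 2012.
\bibitem{Peters} D.~Peters. Proportionality and strategyproofness in multiwinner elections. \emph{AAMAS}, 2018. arXiv:2104.08594.
\bibitem{PT} A.~D.~Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{EC}, 2009.
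\end{thebibliography}

\end{document}
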